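\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}{\theta_{\mathrm{PS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rl}{\underline r}
\newcommand{\ru}{\overline r}
\newcommand{\Probe}{\textsc{Probe}}

\title{Stochastic Optimization for Performative Prediction\\ with Unknown Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deployed model influences its own data, the stochastic gradient method reaches a performatively stable point at rate $\sigma^2/((\gamma-\eps\beta)^2N)$ in the number $N$ of samples. This theorem of Mendler-D\"unner, Perdomo, Zrnic and Hardt requires step sizes computed from the sensitivity $\eps$ of the population, which a learner rarely knows.

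We show that not knowing $\eps$ costs only an absolute constant factor. Under the same assumptions, we give an algorithm with mean squared error $O(\sigma^2/(\nu^2N))$ plus a term of order $N^{-2}$. The bound is dimension-free, holds for every $N$, and has no logarithmic or doubly logarithmic factor. The algorithm is told neither the sensitivity, nor the curvature, nor the noise level. It uses only an upper bound on the initial distance, which enters the $N^{-2}$ term alone. The parameter $\nu\ge\gamma-\eps\beta$ is a stability margin of the instance at hand. It can be much larger than $\gamma-\eps\beta$, and it can be positive at the threshold $\eps=\gamma/\beta$. A lazy setting of the algorithm keeps the $1/N$ rate with $O(\log N)$ deployments.
\end{abstract}

\section{Introduction}

People react to the predictions made about them, so deploying a model changes the distribution on which it is evaluated. Perdomo et al.~\cite{PZMH} describe this by a map $\D(\cdot)$ from model parameters to distributions. They call a model \emph{performatively stable} if it minimizes risk on the distribution that it induces.

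Mendler-D\"unner et al.~\cite{MPZH} showed how to find such a model from samples. Suppose that the loss is $\gamma$-strongly convex and $\beta$-jointly smooth, and that $\D(\cdot)$ is $\eps$-sensitive with $\eps<\gamma/\beta$. Their method, \emph{greedy deploy}, takes one stochastic gradient step per deployment. With $\mu=\gamma-\eps\beta$ and step sizes $(\mu k+8L^2/\mu)^{-1}$, they prove
\begin{equation}\label{eq:source}
\E\|\theta_{N+1}-\ps\|^2\le\frac{\max\{2\sigma^2,\;8L^2\|\theta_1-\ps\|^2\}}{\mu^2N+8L^2},
\end{equation}
where $\sigma$ and $L$ control the second moment of the gradients.

The number $\eps$ plays two roles here. First, it is an input. Yet it is a Lipschitz constant of the response of an unknown population, and there is no safe default for it, because the guarantee disappears as the assumed value approaches $\gamma/\beta$. Second, it determines the rate. Yet it records only the size of the response, so self-fulfilling and self-negating predictions receive the same bound. We remove $\eps$ from both roles.

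\subsection{Our contributions}

We measure the difficulty of an instance by how far its stable point moves when a linear term $\ip w\theta$ is subtracted from the loss. Roughly, the \emph{stability margin} is the largest $\nu\le\gamma$ for which it moves by at most $\|w\|/\nu$. One always has $\nu\ge\gamma-\eps\beta$. Our algorithm, \emph{adaptive deploy}, converges at the rate set by this margin.

\begin{theorem}[Adaptive deploy, informal]
Make the assumptions of \cite{MPZH}, now allowing $\eps=\gamma/\beta$. Given only a number $R\ge\|\theta_1-\ps\|$, adaptive deploy has mean squared error
\[
O\Big(\frac{\sigma^2}{\nu^2N}+\frac{L^4R^2}{\gamma^2\nu^2N^2}\Big)
\]
after $N$ samples, for every $N$. The implied constant is absolute.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. It also shows that $O(\log N)$ deployments suffice for the $1/N$ rate. The input $R$ may be a gross overestimate, and Corollary~\ref{cor:compare} dispenses with it for large $N$. Two lower bounds complete the picture. No fixed step size sequence gives greedy deploy the $1/N$ rate for all $\eps<\gamma/\beta$ (Proposition~\ref{prop:greedy}), and the leading term above cannot be improved by knowing the parameters (Proposition~\ref{prop:lower}).

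The main new idea is an \emph{amplified test}. An adaptive method has to find the right length scale among many candidates. Checking one candidate directly costs a constant fraction of the samples, so even a binary search loses an unbounded factor. We instead tilt the loss by a large multiple of the current residual, which makes the check much cheaper. Either outcome of the cheap check eliminates a candidate, and the costs of all checks form a geometric series.

\subsection{Related work}

Drusvyatskiy and Xiao~\cite{DX} extended \cite{MPZH} to many stochastic methods and reduced the number of deployments to a logarithm. Their methods are tuned with the problem constants, and either use $\eps$ or keep $\eps\beta/\gamma$ away from $1$. Cutler, D\'iaz and Drusvyatskiy~\cite{CDD} proved that averaged greedy deploy is asymptotically optimal. Their limit is sharper than our bound where it applies, but it is asymptotic and needs additional differentiability. Farina and Perdomo~\cite{FP1,FP2} find stable mixtures for arbitrary distribution maps. In \cite{FP2} they also find a single model with small stability gap for all $\eps\le\gamma/\beta$, with sample bounds that carry the dimension and logarithmic factors.

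Adaptation to unknown curvature is an old question in the static case $\eps=0$. Iterate averaging achieves it under higher-order smoothness~\cite{MB}. Without that assumption, restarts~\cite{JN} and online methods~\cite{CO} lose logarithmic factors. Carmon and Hinder~\cite{CH1} reduce the loss to doubly logarithmic factors by a bisection that compares the distance traveled with a trial scale. This is the closest precursor of our method, and our tests make the same kind of comparison. They also show that for convex problems with unknown initial distance, some loss in objective value is unavoidable~\cite{CH2}. Methods that make the gradient small~\cite{AZ,CL} give another route. For unconstrained problems with known variance and smoothness, they imply our leading term up to polylogarithmic factors. Our gain over these approaches is the removal of all such factors together with the tuning. We know of no earlier bound of this kind under our assumptions, even for $\eps=0$.

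The modulus behind our margin, and the two-point argument for Proposition~\ref{prop:lower}, come from Zhu et al.~\cite{ZCDL}. They attain the modulus for static one-dimensional problems up to logarithms. We also use scalar AdaGrad step sizes~\cite{SM} and two standard facts about enlargements of monotone operators~\cite{BSS,BS}, which we reprove.

\section{Preliminaries}

We first recall the setting, and then collect the deterministic facts on which the algorithm rests. Norms are Euclidean, and $C$ denotes absolute constants that may change from line to line.

\subsection{The framework of performative prediction}

Parameters lie in a closed convex set $\Theta\subseteq\R^d$. While $\theta$ is deployed, the learner receives independent samples $z\sim\D(\theta)$. The map $\D(\cdot)$ is \emph{$\eps$-sensitive} if $W_1(\D(\theta),\D(\theta'))\le\eps\|\theta-\theta'\|$ for all $\theta,\theta'$. For a loss $\ell$, write
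\[
f_\theta(u)=\E_{z\sim\D(\theta)}\ell(z;u),\qquad G(\theta)=\arg\min_{u\in\Theta}f_\theta(u),\qquad F(\theta)=\nabla f_\theta(\theta).
\]
A point $\ps$ is \emph{performatively stable} if $G(\ps)=\ps$. The assumptions are those of \cite{MPZH}.
\begin{enumerate}[label=(A\arabic*)]
\item The gradient $\nabla\ell(z;u)$ with respect to $u$ is $\beta$-Lipschitz in $u$ and in $z$.
\item The loss is $\gamma$-strongly convex in $u$.
\item $\E_{z\sim\D(\theta)}\|\nabla\ell(z;u)\|^2\le\sigma^2+L^2\|u-G(\theta)\|^2$ for all $\theta,u\in\Theta$.
\end{enumerate}
We take $\sigma>0$ and $L\ge\gamma$, and put $\Lambda=L^2/\gamma\ge\gamma$. Throughout, $\eps\le\gamma/\beta$ and $\ps$ is a fixed stable point. If $\eps<\gamma/\beta$, it exists and is unique~\cite{PZMH}. If $\eps=\gamma/\beta$, we assume that it exists.

By (A1) and Kantorovich--Rubinstein duality,
\begin{equation}\label{eq:shift}
\|\nabla f_\theta(u)-\nabla f_{\theta'}(u)\|\le\eps\beta\|\theta-\theta'\|\le\gamma\|\theta-\theta'\|.
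\end{equation}
Hence $F$ is Lipschitz and $\ip{F(y)-F(y')}{y-y'}\ge(\gamma-\eps\beta)\|y-y'\|^2$. Also, $G$ is $(\eps\beta/\gamma)$-Lipschitz \cite[Theorem 3.5]{PZMH}, and so it is nonexpansive.

\subsection{Population-level results}

Call $(y,w)\in\Theta\times\R^d$ a \emph{stable pair} if $y$ is performatively stable for the tilted loss $\ell(z;u)-\ip wu$. Equivalently,
\[
\ip{F(y)-w}{u-y}\ge0\qquad\text{for all }u\in\Theta.
\]
We call $w$ the \emph{residual} and write $\M$ for the closed set of all stable pairs. It contains $(\ps,0)$ and every $(y,F(y))$. Adding the inequalities of two stable pairs gives
\begin{equation}\label{eq:mono}
\ip{w-w'}{y-y'}\ge(\gamma-\eps\beta)\|y-y'\|^2\ge0.
\end{equation}

\begin{definition}[Stability margin]
Let $\omega(t)=\sup\{\|y-\ps\|:(y,w)\in\M,\ \|w\|\le t\}$. The stability margin at sample size $N$ is
\[
\nu_N=\min\Big\{\gamma,\ \inf_{t\ge\sigma/\sqrt N}\frac t{\omega(t)}\Big\}.
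\]
\end{definition}

By \eqref{eq:mono}, $\nu_N\ge\gamma-\eps\beta$. Whenever $\nu_N>0$, the definition gives
\begin{equation}\label{eq:margin}
\|y-\ps\|\le(\|w\|+s)/\nu_N\qquad\text{for all }(y,w)\in\M\text{ and }s\ge\sigma/\sqrt N.
\end{equation}

\begin{example}[Location problems]\label{ex}
Let $\Theta=\R^d$ and $\ell(z;u)=\frac12\|z-u\|^2$. Under $\D(\theta)$, let $z$ be $g(\theta)$ plus centered noise with a fixed law and total variance $\sigma^2$, where $g$ is $\eps$-Lipschitz. Then $\beta=\gamma=L=1$ and $F(\theta)=\theta-g(\theta)$. The table gives orders of magnitude for $\eps\in[\frac12,1)$ in the first three rows, and for $\eps=1$ and $N\ge\sigma^2$ in the last.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
$g(\theta)$ & $\omega(t)$ & $\sigma^2/(\mu^2N)$ & $\sigma^2/(\nu_N^2N)$\\\hline
$\eps\theta$ & $t/(1-\eps)$ & $\sigma^2/((1-\eps)^2N)$ & $\sigma^2/((1-\eps)^2N)$\\
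$-\eps\theta$ & $t$ & $\sigma^2/((1-\eps)^2N)$ & $\sigma^2/N$\\
$\eps\theta$ rotated by $\sqrt{1-\eps}$ in $\R^2$ & $t/\sqrt{1-\eps}$ & $\sigma^2/((1-\eps)^2N)$ & $\sigma^2/((1-\eps)N)$\\
$\sin\theta$ in $\R$ & $t^{1/3}+t$ & $\infty$ & $(\sigma^2/N)^{1/3}$
\end{tabular}
\end{center}
\end{example}

Our first lemma controls the gradient at a point $\varphi$ when the data respond to a different model $\theta$. The next two are forms of the Br{\o}ndsted--Rockafellar property and the transportation formula for monotone operators~\cite{BSS,BS}. Proofs are in Appendix~\ref{app:pop}.

\begin{lemma}\label{lem:key}
For all $(y,w)\in\M$ and $\theta,\varphi,p\in\Theta$,
\[
\ip{\nabla f_\theta(\varphi)}{\varphi-y}\ge f_\theta(\varphi)-f_\theta(p)+\ip w{p-y}+\tfrac\gamma2\big(\|\varphi-y\|^2-\|\theta-y\|^2\big).
\]
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Let $p,v\in\R^d$ and $\alpha,e\ge0$ satisfy $\ip{w-v}{p-y}\le\alpha+e\|p-y\|$ for all $(y,w)\in\M$. Then for every $t>0$ there is $(y,w)\in\M$ with
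\[
\|y-p\|\le t,\qquad\|w-v\|\le e+\alpha/t,\qquad\ip{w-v}{p-y}\ge0.
\]
\end{lemma}

\begin{lemma}[Mixing]\label{lem:mix}
Let $(y,w),(y',w')\in\M$ and $A\ge1$. Put $\bar y=y+(y'-y)/A$ and $\bar w=w+(w'-w)/A$. Then $\ip{w''-\bar w}{\bar y-y''}\le\|\bar w-w\|\,\|y'-y\|$ for all $(y'',w'')\in\M$.
\end{lemma}

\section{Stochastic optimization results}

A better choice of step sizes does not free greedy deploy from its dependence on $\eps$. The following is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:greedy}
Consider Example~\ref{ex} with $d=1$ and $g(\theta)=\eps\theta$. Fix positive deterministic step sizes with which greedy deploy has mean squared error $O(1/N)$ when $\eps=0$. For every $\alpha>0$ there is $\eps<\gamma/\beta$ for which the same step sizes give error $\Omega(N^{-\alpha})$.
\end{proposition}

Our algorithm has two layers. The inner layer runs a stochastic gradient method in a ball and returns an approximate stable pair. The outer layer chooses the ball.

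\subsection{Local probes}

A probe takes a center $x\in\Theta$, a radius $r>0$, a tilt $v$, a sample size $n\ge1$ and a deployment allowance $k\in(0,\infty]$. It resembles the lazy deploy method of \cite{MPZH}, but it deploys block averages and uses AdaGrad step sizes.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\underline{$\Probe(x,r,v,n,k)$}\smallskip

Let $X=\{u\in\Theta:\|u-x\|\le r\}$, $K=\lceil\min\{n,k\}\rceil$, $B=\lceil n/K\rceil$ and $T=KB$. Split the steps $t=1,\dots,T$ into $K$ blocks of length $B$. Set $\varphi_1=\vartheta_1=x$.

\textbf{For each} block $j=1,\dots,K$:
\begin{itemize}[nosep]
\item Deploy $\vartheta_j$.
\item For each $t$ in the block, draw $z_t\sim\D(\vartheta_j)$ and set
\[
g_t=\nabla\ell(z_t;\varphi_t)-v,\qquad S_t=\sum_{i\le t}\|g_i\|^2,\qquad\varphi_{t+1}=\Pi_X\big(\varphi_t-rg_t/\sqrt{S_t}\big).
\]
\item Let $\vartheta_{j+1}$ be the average of $\varphi_t$ over the block.
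\end{itemize}
\textbf{Return} $\hat y=\frac1T\sum_{t\le T}\varphi_t$ and the vector $\hat w$ defined by \eqref{eq:kkt}.
\end{minipage}}
\end{center}

Here $\Pi_X$ is the projection onto $X$, and $0/0=0$. A probe uses $T\in[n,3n]$ samples and $K$ deployments. To define $\hat w$, let $\bar g=\frac1T\sum_tg_t$ and let $x'$ minimize $\ip{\bar g}{\cdot}$ over $X$. Since $x\in\Theta$ is interior to the ball, the ball constraint has a Lagrange multiplier. That is, some nonnegative multiple $\hat w$ of $x-x'$ satisfies
\begin{equation}\label{eq:kkt}
\ip{\hat w}{x-x'}=r\|\hat w\|,\qquad\ip{\bar g-\hat w}{u-x'}\ge0\quad\text{for all }u\in\Theta.
\end{equation}
We take the shortest one. If $\Theta=\R^d$, then $\hat w=\bar g$.

\begin{lemma}\label{lem:probe}
Suppose that $(y_0,w_0)\in\M$ and $\|y_0-x\|\le r/2$. There is a random variable $e^\circ\ge0$, determined by the samples of the probe, such that the \emph{error} $e=e^\circ+\gamma r/K$ satisfies the following.
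\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\|\hat w\|\le3(\|w_0-v\|+e)$.
\item For every $t\in(0,r]$ there is $(y,w)\in\M$ with $\|y-\hat y\|\le t$ and $\|w-v-\hat w\|\le3er/t$.
\item If $\|\hat y-x\|\le r/2$, then $\|\hat w\|\le6e$.
\item Let $\bar R=\|x-\ps\|+r$ and $W=\|w_0\|+\|v\|+\gamma r/K$. For every $\delta\in[1/n,1]$,
\[
\E(e^\circ)^2\le C\Big(\frac{\sigma^2}n+\frac{\Lambda^2\bar R^2}{\delta n^2}+\delta W^2\Big).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:probe}. In (b), the uncertainty in position is a fixed fraction of the known radius, and all the randomness sits in the residual. This is why the algorithm never needs the noise level.

\subsection{Adaptive deploy}

The state of the algorithm is a point $x$ and a radius $U$. Each stage doubles the sample size, moves the point with one probe, and then searches for a new radius between a lower value $\rl$ and an upper value $\ru$. The optional parameter $\tau\ge0$ controls how lazily models are deployed, and division by $\tau=0$ gives $\infty$. The absolute constant $q\ge1$ is fixed in the proof.

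\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\underline{Adaptive Deploy}\smallskip

\textbf{Input:} $\theta_1\in\Theta$, $R>0$, $\tau\ge0$. Set $(x_1,U_1)=(\theta_1,R)$.

\textbf{For each} stage $m=1,2,\dots$, with $n=q2^m$:
\begin{enumerate}[nosep]
\item Round $\max\{U_m/4,\tau/\sqrt n\}$ up to the form $2^jR$ with $j\in\mathbb Z$. Let $\rl$ be the smaller of this number and $R$. Let $\ru=R$.
\item Compute $(\hat y,\hat w)=\Probe(x_m,\,100U_m,\,0,\,n,\,\rl\sqrt n/\tau)$.
\item If $\|\hat y-\theta_1\|\le3R$, run tests $i=0,1,\dots$ for as long as $\rl<\ru$:
\begin{itemize}[nosep]
\item Write $\ru/\rl=2^h$ and let $A=2^{\min\{i,\lfloor h/2\rfloor\}}$.
\item Compute $(\hat y',\hat w')=\Probe\big(\hat y,\,A\rl,\,-(A-1)\hat w,\,n/\sqrt A,\,\rl\sqrt n/\tau\big)$.
\item If $\|\hat y'-\hat y\|\le A\rl/2$, the test \emph{passes}: set $\ru\leftarrow A\rl$.\\ Otherwise it \emph{fails}: set $\rl\leftarrow2\rl$.
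\end{itemize}
\item Set $U_{m+1}=\ru$. Set $x_{m+1}=\hat y$ if some test passed, and $x_{m+1}=\theta_1$ otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

Both outcomes of a test are informative. If it fails, a tilt of about $A$ times the residual has moved the stable point by about $A\rl$. The factor $A$ cancels, so $\rl$ is at most of the order of the residual divided by the margin, and we can afford to double it. If it passes, we have found nearby stable pairs with residuals close to $\hat w$ and $-(A-1)\hat w$. Mixing them with weights $1-1/A$ and $1/A$ cancels the residual, which certifies a much smaller residual within distance $O(A\rl)$. In either case the error of the test matters only after division by $A$. Tests with large $A$ therefore need few samples.

For a budget $N$, let $M$ be the largest positive integer with $68q2^M\le N$, or $0$ if there is none. The output is $\hat\theta_N=x_{M+1}$. The run itself does not depend on $N$.

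\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, that $\D(\cdot)$ is $\eps$-sensitive with $\eps\le\gamma/\beta$, and that $\|\theta_1-\ps\|\le R$. Let $\bar\sigma=\sigma+\gamma\tau$. For every $N\ge1$ with $\nu_N>0$, adaptive deploy computes $\hat\theta_N$ from at most $N$ samples, and
\[
\E\|\hat\theta_N-\ps\|^2\le\frac C{\nu_N^2}\Big(\frac{\bar\sigma^2}N+\frac{L^4R^2}{\gamma^2N^2}\Big).
\]
If $\tau>0$ and $\chi=\bar\sigma/(\nu_N\tau)$, the expected number of deployments is at most
\[
C\chi\log(2\chi)\Big(\log N+\frac{L^4R^2}{\gamma^2\bar\sigma^2}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{Discussion}

Let $D=\|\theta_1-\ps\|$ and $\mu=\gamma-\eps\beta$. The bound \eqref{eq:source} falls below $D^2/2$ only if $N\ge8L^2/\mu^2$, so this is the range in which to compare.

\begin{corollary}\label{cor:compare}
Let $\eps<\gamma/\beta$ and $\tau=0$.
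\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $N\ge8L^2/\mu^2$ and $D\le R\le D\gamma\sqrt N/L$, the mean squared error of adaptive deploy is at most $C(\mu/\nu_N)^2\le C$ times the right side of \eqref{eq:source}.
\item The choice $R=N^{1/4}$ uses no information about the problem. For all $N\ge D^4$, it gives mean squared error at most $C\nu_N^{-2}\big(\sigma^2/N+L^4/(\gamma^2N^{3/2})\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $L^4R^2/(\gamma^2N^2)\le L^2D^2/N$, and the right side of \eqref{eq:source} is at least $(\sigma^2+L^2D^2)/(2\mu^2N)$. Part (b) is a substitution.
\end{proof}

For a fixed instance with $\eps<\gamma/\beta$, every $\tau>0$ gives error $O(1/N)$ with $O(\log N)$ expected deployments. If $\tau$ is within a constant factor of $\sigma/\gamma$, the error bound keeps its order and $\chi\le C/(1-\eps\beta/\gamma)$. This choice still makes no use of $\eps$.

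The leading term of the error is the right one.

\begin{proposition}\label{prop:lower}
In Example~\ref{ex}, suppose that $\theta\mapsto\theta-g(\theta)$ is a homeomorphism of $\R^d$. For every $N$ there are a noise law of total variance $\sigma^2$ and a vector $v$ with $\|v\|\le\sigma/\sqrt N$ such that every learner using $N$ samples has mean squared error at least $\omega(\sigma/\sqrt N)^2/16$ on one of the two problems with mean maps $g$ and $g+v$.
\end{proposition}

The second problem has modulus at most $\omega(t+\|v\|)+\omega(\|v\|)$, so its margin is at least $\nu_N/3$. In every row of Example~\ref{ex}, $\omega(\sigma/\sqrt N)^2$ has the order of $\sigma^2/(\nu_N^2N)$. The first row, taken over all $\eps\in[0,1)$, realizes every margin in $(0,\gamma]$. Thus one untuned algorithm attains the optimal rate in all these cases, including the rate $N^{-1/3}$ at the threshold.

We have not optimized the absolute constants, which are large, and we make no empirical claims. We also do not claim that the deployment bound is optimal.

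\appendix

\section{Population-level results: proofs}\label{app:pop}

\subsection{Proof of Lemma~\ref{lem:key}}
Strong convexity gives $\ip{\nabla f_\theta(\varphi)}{\varphi-y}\ge f_\theta(\varphi)-f_\theta(y)+\frac\gamma2\|\varphi-y\|^2$. By strong convexity, \eqref{eq:shift} and the definition of a stable pair,
\begin{align*}
f_\theta(p)-f_\theta(y)&\ge\ip{F(y)}{p-y}-\gamma\|\theta-y\|\,\|p-y\|+\tfrac\gamma2\|p-y\|^2\\
&\ge\ip w{p-y}-\tfrac\gamma2\|\theta-y\|^2.
\end{align*}
Combining the two inequalities proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:round}}
Let $\lambda=e/t+\alpha/t^2$, or $\lambda=1$ if $\alpha=e=0$. The field $u\mapsto F(u)+\lambda(u-p)-v$ is Lipschitz and strongly monotone, so its variational inequality on $\Theta$ has a solution $y$. This says that $(y,w)\in\M$ for $w=v+\lambda(p-y)$. The hypothesis gives $\lambda\|p-y\|^2\le\alpha+e\|p-y\|$. If $\alpha=e=0$, then $(y,w)=(p,v)$. Otherwise the inequality forces $\|p-y\|\le t$, and then $\|w-v\|\le\lambda t=e+\alpha/t$. In both cases $\ip{w-v}{p-y}=\lambda\|p-y\|^2\ge0$.\qed

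\subsection{Proof of Lemma~\ref{lem:mix}}
By \eqref{eq:mono},
\begin{align*}
0&\le(1-\tfrac1A)\ip{w-w''}{y-y''}+\tfrac1A\ip{w'-w''}{y'-y''}\\
&=\ip{\bar w-w''}{\bar y-y''}+\tfrac1A(1-\tfrac1A)\ip{w'-w}{y'-y}.
\end{align*}
Since $(w'-w)/A=\bar w-w$, the last term is at most $\|\bar w-w\|\,\|y'-y\|$.\qed

\section{Local probes: proofs}\label{app:probe}

We prove Lemma~\ref{lem:probe}. Let $\vartheta(t)\in X$ be the model deployed at step $t$. The vectors $\xi_t=g_t+v-\nabla f_{\vartheta(t)}(\varphi_t)$ are martingale differences with $\E\|\xi_t\|^2\le\E\|g_t\|^2$. Define
\[
e^\circ=\frac{3\sqrt{S_T}}T+\frac1{Tr}\Big|\sum_t\ip{\xi_t}{\varphi_t-x}\Big|+\frac1T\Big\|\sum_t\xi_t\Big\|.
\]

\paragraph{Two pathwise bounds.}
Let $\eta_t=r/\sqrt{S_t}$, ignoring any initial steps with $S_t=0$, which contribute nothing. For $u\in X$, nonexpansiveness of the projection gives
\[
\ip{g_t}{\varphi_t-u}\le\frac{\|\varphi_t-u\|^2-\|\varphi_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_t}2\|g_t\|^2.
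\]
The step sizes do not increase, $X$ has diameter at most $2r$, and $\sum_t\|g_t\|^2/\sqrt{S_t}\le2\sqrt{S_T}$. Summing, we get
\begin{equation}\label{eq:regret}
\sum_t\ip{g_t}{\varphi_t-u}\le3r\sqrt{S_T}\qquad\text{for all }u\in X.
\end{equation}
Next, for any $y$, Jensen's inequality in each block gives
\begin{equation}\label{eq:tele}
\sum_t\big(\|\varphi_t-y\|^2-\|\vartheta(t)-y\|^2\big)\ge B\big(\|\vartheta_{K+1}-y\|^2-\|x-y\|^2\big)\ge-2Br\|x-y\|.
\end{equation}

\paragraph{Parts (a)--(c).}
Let $(y,w)\in\M$. Average Lemma~\ref{lem:key} over $t$ with $\theta=\vartheta(t)$ and $p=\varphi=\varphi_t$, and apply \eqref{eq:tele}:
\[
\ip{w-v}{\hat y-y}\le\frac1T\sum_t\ip{g_t-\xi_t}{\varphi_t-y}+\frac{\gamma r}K\|x-y\|.
\]
By \eqref{eq:regret} with $u=x'$, and then by \eqref{eq:kkt},
\[
\frac1T\sum_t\ip{g_t}{\varphi_t-y}\le\frac{3r\sqrt{S_T}}T+\ip{\bar g}{x'-y}\le\frac{3r\sqrt{S_T}}T+\ip{\hat w}{x-y}-r\|\hat w\|.
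\]
In the noise term, split $\varphi_t-y=(\varphi_t-x)+(x-y)$. We obtain, simultaneously for all $(y,w)\in\M$,
\begin{equation}\label{eq:cert}
\ip{w-v}{\hat y-y}\le\ip{\hat w}{x-y}-r\|\hat w\|+e\,(r+\|x-y\|).
\end{equation}
At $(y_0,w_0)$, the left side is at least $-\frac32r\|w_0-v\|$ and the right side is at most $-\frac12r\|\hat w\|+\frac32re$. This proves (a).

Subtracting $\ip{\hat w}{\hat y-y}$ from \eqref{eq:cert} and using $\|\hat y-x\|\le r$ gives
\begin{equation}\label{eq:cert2}
\ip{w-v-\hat w}{\hat y-y}+\|\hat w\|\,(r-\|\hat y-x\|)\le2er+e\|\hat y-y\|.
\end{equation}
The second term on the left is nonnegative, so Lemma~\ref{lem:round} applies at the point $\hat y$ with the vector $v+\hat w$ and $\alpha=2er$. Since $e+2er/t\le3er/t$, this proves (b). For the pair that the lemma supplies with $t=r$, the first term of \eqref{eq:cert2} is nonnegative and the right side is at most $3er$. This proves (c).

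\paragraph{Part (d).}
Let $H=\sqrt{\E S_T}/T$, which is finite by (A3) because $X$ is bounded. Orthogonality of martingale differences gives $\E(e^\circ)^2\le25H^2$.

Apply Lemma~\ref{lem:key} to $(y_0,w_0)$ with $\theta=\vartheta(t)$, $\varphi=\varphi_t$ and $p=p_t:=G(\vartheta(t))$. Strong convexity gives $f_{\vartheta(t)}(\varphi_t)-f_{\vartheta(t)}(p_t)\ge\frac\gamma2\|\varphi_t-p_t\|^2$. The points $\varphi_t$, $\vartheta(t)$ and $y_0$ lie within $\bar R$ of $\ps$, and so does $p_t$ because $G$ is nonexpansive. Average over $t$, use \eqref{eq:regret} with $u=y_0$ and \eqref{eq:tele}, and take expectations. The noise term has mean zero, so
\[
\frac\gamma{2T}\sum_t\E\|\varphi_t-p_t\|^2\le3rH+2\bar R\|v\|+2\bar R\|w_0\|+\bar R\,\frac{\gamma r}K\le\bar R\,(3H+2W).
\]
By (A3), $\E\|g_t\|^2\le2\|v\|^2+2\sigma^2+2L^2\E\|\varphi_t-p_t\|^2$. With $Z=\Lambda\bar R/T$, this yields
\[
H^2\le\frac{2(\sigma^2+W^2)}T+12ZH+8ZW.
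\]
Finally, use $12ZH\le H^2/2+72Z^2$, $\;2ZW\le Z^2/\delta+\delta W^2$, and $1/T\le1/n\le\delta\le1$.\qed

\section{Adaptive deploy: proofs}\label{app:main}

Write $\nu=\nu_N$. If $M=0$, then $N<136q$ and $\hat\theta_N=\theta_1$, and the theorem holds because $\Lambda\ge\nu$. So let $M\ge1$, and define
\[
n_m=q2^m,\qquad s_m=\frac{\bar\sigma}{\sqrt{n_m}}+\frac{\Lambda R}{n_m},\qquad b_m=\min\{\|w\|:(y,w)\in\M,\ \|y-x_m\|\le50U_m\}.
\]
For $m\le M+1$ we have $n_m\le N$, so \eqref{eq:margin} holds with $s=s_m$. Whenever the state is $(\theta_1,R)$, the pair $(\ps,0)$ shows that $b_m=0$. In particular $b_1=0$. Until $q$ is fixed, the constants $C$ do not depend on it.

\subsection{The schedule of tests}

The numbers $U_m$, $\rl$ and $\ru$ are powers of two times $R$, and are at most $R$. Every test strictly decreases the integer $h\ge0$, so a search that starts ends with $\rl=\ru$. A value $A=2^a$ occurs only if $i=a$ or $\lfloor h/2\rfloor=a$. Hence \emph{each value of $A$ occurs at most three times in a stage}. Stage $m$ therefore uses at most
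\[
3n_m\Big(1+3\sum_{a\ge0}2^{-a/2}\Big)\le34n_m
\]
samples, and the first $M$ stages use at most $68q2^M\le N$.

Since $U_{m+1}\ge\rl\ge U_m/4$, we have $\rl\ge4^{-m}R$ in stage $m$. Thus $h\le2m$ and
\begin{equation}\label{eq:Amax}
A\le2^m=n_m/q.
\end{equation}
Every probe has its center within $3R$ of $\theta_1$ and radius at most $100R$. So $\bar R\le104R$ in Lemma~\ref{lem:probe}.

\subsection{Analysis of one stage}

Fix $m\le M$ and drop this index, writing $b^+$ and $U^+$ for the next values. Lemma~\ref{lem:probe} applies to the probe in step 2, with a pair that attains $b$. Let $e_0$ be its error. By part (a), and by part (b) with $t=U/32$, there is $(y,w)\in\M$ with
\begin{equation}\label{eq:first}
\|y-\hat y\|\le U/32\le\rl/8,\qquad\|w-\hat w\|\le Ce_0,\qquad\max\{\|\hat w\|,\|w\|\}\le3b+Ce_0.
\end{equation}
This pair is determined before the tests begin. Since $\rl$ only grows, Lemma~\ref{lem:probe} applies to every test, conditionally on the past, with $(y_0,w_0)=(y,w)$. Assign $A=1$ to the probe in step 2, and let $\bar e$ be the maximum of $e/A$ over all probes of the stage.

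\begin{lemma}\label{lem:stage}
On every sample path,
\[
b^+\le\frac b8+C\bar e,\qquad U^+\le\frac U4+\frac{C(b+\bar e+s)}\nu.
\]
\end{lemma}

\begin{proof}
\emph{The residual.} If no test passes, the next state is $(\theta_1,R)$ and $b^+=0$. Otherwise consider the last test that passes. Its radius $A\rl$ equals $U^+$, and its tilt is $v=-(A-1)\hat w$. By Lemma~\ref{lem:probe}(b) with $t=U^+$ and Lemma~\ref{lem:probe}(c), there is $(y',w')\in\M$ with
\[
\|y'-\hat y\|\le\tfrac32U^+,\qquad\|w'-v\|\le9e.
\]
Form $\bar y$ and $\bar w$ from $(y,w)$ and $(y',w')$ as in Lemma~\ref{lem:mix}. Then
\[
\bar w=\frac{(A-1)(w-\hat w)+(w'-v)}A,\qquad\text{so}\quad\|\bar w\|\le C\bar e.
\]
By \eqref{eq:first}, $\|y'-y\|\le2U^+$ and $\|\bar y-\hat y\|\le2U^+$. Lemma~\ref{lem:mix} shows that Lemma~\ref{lem:round} applies at the point $\bar y$ with the vector $\bar w$, with $\alpha=2U^+(3b+C\bar e)$ and no linear term. Taking $t=48U^+$ gives a stable pair within $50U^+$ of $x_{m+1}=\hat y$. Its residual has norm at most $\|\bar w\|+\alpha/t\le b/8+C\bar e$.

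\emph{The radius.} Suppose first that $\|\hat y-\theta_1\|>3R$. Then $\|y-\ps\|\ge3R-R-U/32\ge R=U^+$, and the claim follows from \eqref{eq:margin} and \eqref{eq:first}. Otherwise $U^+$ is the final value of $\rl$. If no test fails, this is the initial value, which is at most $\max\{U/4,2\tau/\sqrt n\}\le U/4+2s/\nu$.

In the remaining case, consider the last test that fails. With $\rl$ denoting the value used in that test, $U^+=2\rl$. By Lemma~\ref{lem:probe}(b) with $t=A\rl/8$, Lemma~\ref{lem:probe}(a) and \eqref{eq:first}, there is $(y',w')\in\M$ with $\|y'-\hat y'\|\le A\rl/8$ and
\[
\|w'\|\le\|v\|+3(\|w-v\|+e)+24e\le CA(b+\bar e).
\]
Because the test fails, $\|y'-y\|\ge A\rl/2-A\rl/8-\rl/8\ge A\rl/4$. Applying \eqref{eq:margin} to both pairs gives
\[
\frac{A\rl}4\le\frac{\|w'\|+\|w\|+2s}\nu\le\frac{CA(b+\bar e+s)}\nu.
\]
Dividing by $A$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:noise}
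Conditionally on the history before the stage, $\E\bar e^2\le C(qs^2+b^2/q)$.
\end{lemma}

\begin{proof}
Every probe of the stage has sample size $n/\sqrt A$ and radius $r\le\min\{100R,\,400A\rl\}$. Hence
\[
\frac{\gamma r}K\le\frac{\gamma r\sqrt A}n+\frac{\gamma r\tau}{\rl\sqrt n}\le CAs.
\]
By \eqref{eq:Amax}, we may take $\delta=1/(q\sqrt A)$ in Lemma~\ref{lem:probe}(d). Conditionally on the history before the probe,
\[
\frac{\E(e^\circ)^2}{A^2}\le C\Big(\frac{\sigma^2}{nA^{3/2}}+\frac{q\Lambda^2R^2}{n^2A^{1/2}}+\frac{W^2}{qA^{5/2}}\Big)\le\frac C{\sqrt A}\Big(qs^2+\frac{W^2}{qA^2}\Big).
\]
For the probe in step 2, $W\le b+Cs$, and so $\E e_0^2\le C(qs^2+b^2/q)$. For a test, \eqref{eq:first} gives $W\le CA(b+e_0+s)$. Whether a test is run, and with which $A$, is determined before it starts. Moreover $\sum_{\rm tests}A^{-1/2}\le C$ on every path. The tower property therefore gives
\[
\E\sum_{\rm tests}\frac{(e^\circ)^2}{A^2}\le C\Big(qs^2+\frac{\E(b+e_0+s)^2}q\Big)\le C\Big(qs^2+\frac{b^2}q\Big).
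\]
The lemma follows from $\bar e^2\le e_0^2+Cs^2+2\sum_{\rm tests}(e^\circ)^2/A^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $|Y|_2=(\E Y^2)^{1/2}$. Lemmas~\ref{lem:stage} and~\ref{lem:noise} give
\[
|b_{m+1}|_2\le\Big(\frac18+\frac C{\sqrt q}\Big)|b_m|_2+C\sqrt q\,s_m.
\]
Fix the absolute constant $q$ so that the first coefficient is at most $1/4$. Since $b_1=0$ and $s_{m+1}\ge s_m/2$, induction gives $|b_m|_2\le Cs_m$ for $m\le M+1$. The same lemmas now give
\[
|U_{m+1}|_2\le\tfrac14|U_m|_2+Cs_m/\nu.
\]
Since $\Lambda\ge\nu$, we have $U_1=R\le Cs_1/\nu$. A second induction gives $|U_m|_2\le Cs_m/\nu$ for $m\le M+1$.

\paragraph{Error.}
By the definition of $b_m$ and \eqref{eq:margin},
\[
\|x_m-\ps\|\le50U_m+(b_m+s_m)/\nu.
\]
Thus $\E\|x_{M+1}-\ps\|^2\le Cs_{M+1}^2/\nu^2$. Maximality of $M$ gives $n_{M+1}>N/68$, which proves the error bound.

\paragraph{Deployments.}
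Let $\tau>0$ and $Y_m=1+U_{m+1}\sqrt{n_m}/\tau$. In stage $m$ we always have $\rl\le U_{m+1}$, so each probe deploys at most $Y_m$ models.

Let $f$ be the number of failed tests in the stage. If any test is run, the initial $\rl$ is less than $R$ and hence at least $\tau/\sqrt{n_m}$. So $f\le\log_2Y_m$. If some test passes, the first one to do so has index $i\le f$ and leaves $h\le i$, so at most $i$ tests follow it. In all cases the stage has at most $2f+2$ probes, and therefore at most $2Y_m(1+\log_2Y_m)$ deployments.

Now $\chi\ge\gamma/\nu\ge1$, and the bound on $|U_{m+1}|_2$ gives
\[
|Y_m|_2\le C\chi\big(1+2^{-m/2}\Lambda R/\bar\sigma\big).
\]
For $Y,\chi\ge1$ we have $Y(1+\log_2Y)\le C\chi\log(2\chi)\,(1+Y^2/\chi^2)$. So the expected number of deployments in stage $m$ is at most $C\chi\log(2\chi)\,(1+2^{-m}\Lambda^2R^2/\bar\sigma^2)$. Summing over $m\le M\le\log_2N$ completes the proof.\qed

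\section{Lower bounds: proofs}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:greedy}}
Here $\ps=0$, and greedy deploy is $\theta_{k+1}=\theta_k-\eta_k(\theta_k-z_k)$ with $z_k\sim\D(\theta_k)$. The errors $\Delta_k=\E\theta_k^2$ satisfy
\[
\Delta_{k+1}=\big(1-(1-\eps)\eta_k\big)^2\Delta_k+\eta_k^2\sigma^2.
\]
Suppose that $\Delta_k\le c/k$ when $\eps=0$. Then $\eta_k\to0$, and $\eta_k^2\sigma^2\le\Delta_{k+1}-\Delta_k+2\eta_k\Delta_k$. Let $P_n=\sum_{k=n}^{2n-1}\eta_k$. Summing over this range and using the Cauchy--Schwarz inequality gives $\sigma^2P_n^2/n\le c(1+2P_n)/n$. So $P_n$ is bounded, and $\sum_{k\le N}\eta_k\le c'(1+\log N)$ for some $c'$.

Choose $k_0\ge2$ with $\eta_k\le1/2$ for all $k\ge k_0$. For any $\eps\in[0,1)$ we have $\Delta_{k_0}>0$. Since $(1-x)^2\ge\exp(-4x)$ on $[0,\frac12]$, for $N\ge k_0$ we get
\[
\Delta_N\ge\Delta_{k_0}\exp\big(-4(1-\eps)c'(1+\log N)\big).
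\]
It remains to choose $\eps<1$ with $4(1-\eps)c'\le\alpha$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
The unique stable point for the mean map $g+v$ is $F^{-1}(v)$. By compactness, some $v\ne0$ with $\|v\|\le\sigma/\sqrt N$ satisfies $\|F^{-1}(v)-\ps\|=\omega(\sigma/\sqrt N)$. Let the noise be Gaussian on the line spanned by $v$, with variance $\sigma^2$.

Whichever model is deployed, the laws of one sample in the two problems have Kullback--Leibler divergence $\|v\|^2/(2\sigma^2)\le1/(2N)$. By the chain rule and Pinsker's inequality, the laws of the whole interaction have total variation distance at most $1/2$. Hence, in one of the two problems, the output is at distance at least $\omega(\sigma/\sqrt N)/2$ from the stable point with probability at least $1/4$.\qed

\end{document}
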